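# A CRITICAL REGRET EXPONENT FOR MULTI-CLASS DECOMPOSITION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Decomposition methods solve a $K$-class problem by training many small machines and fusing their outputs. In this article, we determine how many machines are needed to bound the excess classification error by the $\theta$th power of their total excess risk. The machines may use arbitrary convex losses and may be trained in $r$ successive rounds, and the fusion rule is arbitrary. We show that the answer jumps at $\theta=1-2^{-r}$. Below this value, $r(K-1)$ real-valued machines suffice. Above it, the least number is exactly the number of comparisons needed to find a maximum in $r$ rounds, which is of order $K^{1+1/(2^r-1)}$, and this number already gives $\theta=1$. In particular, no system of fewer than $K(K-1)/2$ independently trained real-valued convex machines has an exponent greater than $1/2$. The jump occurs at the same exponent for vector-valued machines of any fixed dimension.

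Keywords: Machine learning; Multi-class classification; Decomposition methods; Regret bounds

## 1 INTRODUCTION

Multi-class classification asks for a rule that assigns an input to one of $K$ classes with error probability close to the Bayes error. Support vector machines (SVMs) for this task follow two designs. An "all-together" method [14] trains one machine with a vector output. A "decomposition-reconstruction" method trains many small machines separately and then fuses their outputs. The two designs have been compared extensively by experiment [12, 19].

Decomposition schemes differ greatly in size. The one-against-all (1-a-a) scheme uses $K$ machines, an output code [1] uses one machine per column, and the one-against-one (1-a-1) scheme uses $K(K-1)/2$. K-SVCR [2] and the ν-K-SVCR of Zhong and Fukushima [23] give each machine the examples of all classes and a third output value, yet they still train $K(K-1)/2$ machines. This raises the question of whether better machines, or a better reconstruction rule, could make the quadratic number unnecessary.

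The answer depends on the guarantee required. The standard guarantee is a regret bound

$$\text{excess classification error}\ \le\ C\,(\text{total excess risk of the machines})^{\theta},\tag{1}$$

valid for all distributions. Schemes that estimate the class probabilities give $\theta=1/2$ with $O(K)$ machines [13]. Consistent piecewise linear losses give $\theta=1$ [10]. The filter tree [4] gives $\theta=1$ with $K-1$ machines, but trains them in about $\log_2K$ successive rounds.

Two kinds of limitation are known. First, a consistent convex surrogate has dimension at least $K-1$ [18]. This forces $(K-1)/d$ machines of output dimension $d$, and we know of no better lower bound for general convex machines. Nueve et al. [16] study the exchange of dimension for number of machines and obtain consistency with $O(K^2)$ machines of dimension $K/2$. Second, the exponent cannot exceed $1/2$ for smooth, locally strongly convex losses [10], or for probability estimation with a broad class of proper losses [3]. Smoothness alone does not prevent $\theta=1$ [6, 15].

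In this article, we show that the number of machines limits the exponent, whatever convex losses are used. Let $M$ be the least number of machines of dimension $d$, trained in $r$ rounds, for which (1) can hold. Put $\gamma=1+1/(2^r-1)$. We prove the following.

1. If $\theta<1-2^{-r}$, then $(K-1)/d\le M\le r\lceil (K-1)/d\rceil$.
2. If $\theta>1-2^{-r}$ and $d=1$, then $M$ equals an explicit number $T_r(K)$ of order $K^\gamma$. In particular, $T_1(K)=K(K-1)/2$.
3. If $\theta>1-2^{-r}$ and $d$ is fixed, then $M$ is of order $K^\gamma$ up to a power of $\log K$. If $\theta>1-\frac23 2^{-r}$, then $M$ is of order $K/d+K^\gamma/d^2$, uniformly in $d$.

The number $T_r(K)$ comes from parallel maximum finding [11, 21], and we borrow Valiant's idea of keeping an independent set of candidates alive [21]. The new difficulty is that a real-valued output carries much more than a comparison. Indeed, $K-1$ exact outputs can reveal all class probabilities. The lower bound must therefore come from the precision that a small excess risk can enforce.

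Section 2 describes convex machines. Section 3 formulates the schemes, gives two constructions and proves the lower bounds. Section 4 applies the results to familiar algorithms, including K-SVCR, and Section 5 contains concluding remarks.

## 2 CONVEX MACHINES

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $1\le d\le K-1$. For $S\subset\mathcal Y$, we write $S^c$ for its complement and $R^S$ for the vectors in $R^K$ that vanish outside $S$. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Subspaces converge when their orthogonal projectors do.

A *machine of dimension $d$* is a loss $L:R^d\times\mathcal Y\to[0,\infty)$ that is convex in its first argument. Let $B$ satisfy $L(0,y)\le B$ for all $y$. For a nonnegative weight vector $p$, not necessarily normalized, define

$$H(p)=\inf_u\sum_y p_yL(u,y),\qquad \operatorname{reg}(u,p)=\sum_y p_yL(u,y)-H(p).\tag{2}$$

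The function $H$ is concave and positively homogeneous, and $0\le H(p)\le B\sum_yp_y$. Hence it is Lipschitz on $[1/4,2]^K$, with a constant $\lambda$ depending only on $B$ and $K$.

When $p\pm v$ are positive vectors, put

$$\Delta(p,v)=2H(p)-H(p+v)-H(p-v),\qquad \omega(p,\eta)=\max_{\|v\|\le\eta}\Delta(p,v).\tag{3}$$

The regrets of $u$ at $p+v$ and $p-v$ are nonnegative, and their sum is $2\operatorname{reg}(u,p)+\Delta(p,v)$. Therefore

$$\operatorname{reg}(u,p+v)\le2\operatorname{reg}(u,p)+\Delta(p,v).\tag{4}$$

The function $\Delta(p,\cdot)$ is nonnegative, even and convex, and it vanishes at $0$. Thus, if $v=f+w$ with $w\in R^{S^c}$ and $h\ge2K\|w\|$, then

$$\Delta(p,v)\le\Delta(p,2f)+\sum_{i\notin S}\Delta(p,he_i),\tag{5}$$

whenever the right-hand side is defined.

Let $Q=[1/2,1]^K$. For $p\in Q$, let $\mathcal V(p)$ be the set of subspaces $V\subset p^\perp$ such that $\dim V\le d$ and

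$$\Delta(p,v)=0\quad\text{for all }v\in V^\perp\text{ with }\|v\|\le1/4.$$

The next lemma adapts the subgradient argument of Ramaswamy and Agarwal [18].

**LEMMA 2.1** *The set $\mathcal V(p)$ is nonempty. If $p_n\to p$ in $Q$, $V_n\in\mathcal V(p_n)$ and $V_n\to V$, then $V\in\mathcal V(p)$.*

*Proof* For the second statement, project $v\in V^\perp$ onto $V_n^\perp$ and use the continuity of $\Delta$.

For the first, let $L_n(u,y)=L(u,y)+\|u\|^2/n$, with associated functions $H_n$ and $\Delta_n$. The function $\sum_yp_yL_n(\cdot,y)$ has a minimizer $u_n$, so there are subgradients $g_y\in\partial L_n(u_n,y)$ with $\sum_yp_yg_y=0$. Let $V_n$ be the row space of the $d\times K$ matrix $(g_1,\dots,g_K)$. Then $V_n\subset p^\perp$.

If $v\in V_n^\perp$ and $\|v\|\le1/4$, then $u_n$ is also a minimizer for $p\pm v$, and so $\Delta_n(p,v)=0$. The functions $H_n$ decrease to $H$ and have a common Lipschitz constant on $[1/4,2]^K$, so they converge uniformly there. By the same projection argument, any subsequential limit of $V_n$ belongs to $\mathcal V(p)$. □

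Each such subspace can be represented by a small graph on the classes.

**LEMMA 2.2** *Let $V$ be a subspace of dimension at most $d$ that is orthogonal to a positive vector. There is a graph on $\mathcal Y$ with at most $d(d+1)/2$ edges such that $V\cap R^S=\{0\}$ for every independent set $S$.*

*Proof* By induction on $k=\dim V$, we find at most $k(k+1)/2$ edges such that the support of every nonzero $v\in V$ contains an edge. The case $k=0$ is trivial.

Otherwise, choose a coordinate $i$ that does not vanish identically on $V$. Since $e_i\notin V$, deleting coordinate $i$ is injective on $V$. Hence there is a set $J\subset\mathcal Y\setminus\{i\}$ of size $k$ such that the projection onto $R^J$ is injective on $V$. Join $i$ to every element of $J$. These $k$ edges deal with all $v$ with $v_i\ne0$. The induction hypothesis deals with $\{v\in V:v_i=0\}$. □

## 3 THE NUMBER OF MACHINES

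### 3.1 *The Formulation of Decomposition Schemes*

An *$r$-round scheme* has $m_t\ge0$ machines of dimension $d$ in round $t$, and $m=m_1+\dots+m_r$ machines in total. Each machine learns a function from the input space to $R^d$. Its loss at an input may depend arbitrarily on the outputs of earlier rounds at that input. A reconstruction rule $\psi$ maps the list $\mathbf u$ of all outputs to a class. All maps are measurable.

We require one bound $B$ to serve for all losses of the scheme. This is automatic when $r=1$. For $r>1$, it prevents the scheme from multiplying a later loss by unbounded weights.

Let $\operatorname{Reg}(\mathbf u,p)$ be the sum of the regrets (2) of all machines, with each loss determined by the earlier entries of $\mathbf u$. The scheme *has exponent* $\theta\in(0,1]$ if there is a constant $C$ such that

$$\max_yp_y-p_{\psi(\mathbf u)}\le C\operatorname{Reg}(\mathbf u,p)^\theta\tag{6}$$

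for all $\mathbf u$ and all probability vectors $p$. When $p$ is the conditional class distribution at a random input, the excess error and the total excess risk in (1) are the expectations of the left-hand side and of $\operatorname{Reg}$. Thus (6) implies (1) by Jensen's inequality. The converse follows by taking $p$ and $\mathbf u$ constant.

An exponent implies all smaller ones. By homogeneity, (6) also holds for $p\in[1/4,2]^K$ with a different constant. We denote by $M(K,d,r,\theta)$ the least $m$ among schemes with exponent $\theta$.

For $1\le s'\le s$, let $\tau(s,s')$ be the number of edges in a disjoint union of $s'$ cliques on $s$ vertices whose sizes differ by at most one. Turán's theorem [20] states that a graph on $s$ vertices whose largest independent set has size $s'$ has at least $\tau(s,s')$ edges. Direct counting gives

$$\max\Big\{s-s',\ \frac{s^2}{2s'}-\frac s2\Big\}\le\tau(s,s')\le\frac{s^2}{2s'},\qquad \tau(s,s')=s-s'\ \text{ if }2s'\ge s.\tag{7}$$

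Define

$$T_r(K)=\min\Big\{\sum_{t=1}^r\tau(s_{t-1},s_t):\ K=s_0\ge s_1\ge\dots\ge s_r=1\Big\}.\tag{8}$$

With $\gamma=2^r/(2^r-1)$, we have the classical estimate

$$K^\gamma/4\le T_r(K)\le2rK^\gamma.\tag{9}$$

For the upper bound, take $s_t=\lceil K^{b_t}\rceil$ with $b_t=(2^r-2^t)/(2^r-1)$, and note that $2b_{t-1}-b_t=\gamma$. For the lower bound, write $T=T_r(K)$. By (7), $T\ge K-1$, and an optimal sequence satisfies $s_{t-1}^2/s_t\le2T+K\le4T$. Iterating $s_t/(4T)\ge(s_{t-1}/(4T))^2$ gives $(4T)^{2^r-1}\ge K^{2^r}$.

### 3.2 *Two Constructions*

The first construction refits residuals, as in boosting [9], with a Fenchel–Young loss [5].

**THEOREM 3.1** *The following statements hold:*

*(i) $M(K,d,r,\theta)\ge(K-1)/d$ for every $\theta$.*

*(ii) $M(K,d,r,\theta)\le r\lceil(K-1)/d\rceil$ if $\theta<1-2^{-r}$ or $\theta=1/2$.*

*Proof* (i) This is the argument of [18]. Suppose $md\le K-2$, and let $\rho>0$. Round by round, give every machine an output with regret at most $\rho$ at $\mathbf 1$, and choose a member of its set $\mathcal V(\mathbf 1)$. Some $v$ with $\|v\|=1/4$ is orthogonal to $\mathbf 1$ and to all these subspaces. By (4), $\operatorname{Reg}(\mathbf u,\mathbf 1\pm v)\le2m\rho$. The left-hand sides of (6) at $\mathbf 1\pm v$ add up to $\max_yv_y-\min_yv_y\ge1/(4\sqrt K)$. Letting $\rho\to0$ contradicts (6).

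(ii) Fix $\alpha\in(1,2]$, and put $\beta=\alpha/(\alpha-1)$ and $\phi(s)=|s|^\alpha/\alpha$. For each $j<K$ we maintain an estimate $z_j^t\in[0,1]$ of $p_j$, starting from $z_j^0=0$. In round $t$, with $z=z_j^{t-1}$, use the scalar loss

$$L(u,y)=|u|^\beta/\beta-u\,(1_{\{y=j\}}-z)+\phi(1_{\{y=j\}}-z).$$

It is convex, it is nonnegative by Young's inequality, and $L(0,y)\le1$. Given the output $u$, define $w$ by $\phi'(w)=u$, and let $z_j^t$ be the point of $[0,1]$ nearest to $z+w$.

Put $e=p_j-z$ and $\delta=|e-w|$, so that $|p_j-z_j^t|\le\delta$. Since $\phi''(s)=(\alpha-1)|s|^{\alpha-2}$ for $s\neq0$, we have for $\delta>0$

$$\operatorname{reg}(u,p)=\phi(e)-\phi(w)-\phi'(w)(e-w)\ge\frac{\alpha-1}{2}\,\frac{\delta^2}{(|e|+\delta)^{2-\alpha}}.$$

Let $\rho=\operatorname{Reg}(\mathbf u,p)$; we may assume $\rho\le1$. Separating the cases $\delta\ge|e|$ and $\delta<|e|$ gives

$$\delta\le C_\alpha\big(\rho^{1/\alpha}+\rho^{1/2}|e|^{1-\alpha/2}\big).$$

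Set $\theta_t=(1-(1-\alpha/2)^t)/\alpha$. Then $\theta_0=0$, $\theta_t\le1/\alpha$ and $\theta_t=1/2+(1-\alpha/2)\theta_{t-1}$. By induction, $|p_j-z_j^t|=O(\rho^{\theta_t})$, uniformly in $p$ and $\mathbf u$.

Put $z_K^r=1-\sum_{j<K}z_j^r$ and predict a class with the largest estimate. This gives exponent $\theta_r$, which is at least $1/2$ and tends to $1-2^{-r}$ as $\alpha\downarrow1$. Finally, adding $d$ scalar losses of one round gives one machine of dimension $d$. □

The second construction is a tournament, like the filter tree [4]. Its matches are played by the machines of Lee, Lin and Wahba [14].

**THEOREM 3.2** *The following statements hold:*

*(i) $M(K,1,r,1)\le T_r(K)$.*

*(ii) $M(K,d,r,1)\le132\,r\,(K/d+K^\gamma/d^2)$.*

*(iii) If $m$ subsets of $\mathcal Y$ of size $d+1$ cover all pairs of classes, then $M(K,d,1,1)\le m$.*

*Proof* Let $J$ be a block of $n\le d+1$ classes. Its machine has outputs $u\in R^J$ with $\sum_ju_j=0$, which form a space of dimension $n-1\le d$. The loss is $\sum_{j\in J\setminus\{y\}}(1+u_j)_+$ for $y\in J$, and zero for $y\notin J$.

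Put $c_j=\sum_{y\in J\setminus\{j\}}p_y$ and $c_*=\min_jc_j$. The expected loss is $\sum_jc_j(1+u_j)_+$, and its minimum is $nc_*$. Declare a class $k$ with largest $u_k$ the winner. Since $u_k\ge0$, the expected loss is at least $nc_*+c_k-c_*$. Hence

$$\operatorname{reg}(u,p)\ge\max_{j\in J}p_j-p_k.\tag{10}$$

Now take a group of classes, and cover its pairs by blocks contained in it. Draw arcs from the winner of each block to the other members. A class that reaches the largest number of classes reaches all of them. Otherwise, the winner of a block containing it and an unreached class would reach more. Select such a class. The arcs of a simple path from it to a most probable class of the group come from different blocks. By (10), the two probabilities differ by at most the total regret of the blocks.

Given $K=s_0\ge\dots\ge s_r=1$, round $t$ splits the $s_{t-1}$ surviving classes into $s_t$ groups of nearly equal size and selects one class from each. The largest surviving probability drops by at most the total regret of the round. Thus (6) holds with $C=\theta=1$. Taking pairs as blocks proves (i), and taking a single group proves (iii).

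For (ii), split a group of size $g$ into parts of size at most $h=\lfloor(d+1)/2\rfloor\ge d/2$, and use unions of at most two parts as blocks. At most $\lceil g/h\rceil^2\le2+8g^2/d^2$ blocks are needed. Since $g\le2s_{t-1}/s_t$,

$$m_t\le2s_t+\frac{32\,s_{t-1}^2}{s_td^2}.$$

For $t\ge1$, choose $s_t=\lceil\min\{K^{b_t},K/d\}\rceil$. Then $s_t\le2K/d$ and $s_{t-1}^2/s_t\le4(K^\gamma+Kd)$, which gives (ii). □

### 3.3 *The Properties of a Single Round*

For the lower bounds, we keep a set $S$ of classes tied at the largest weight and decrease the other weights. We seek a point at which all machines have small second differences. By (4), they then hardly notice which way the tie is broken.

**LEMMA 3.3** *Let $p\in Q$, $V\in\mathcal V(p)$, $S\subset\mathcal Y$ and $\Lambda\ge1$. Suppose that every $v\in R^K$ can be written as $v=f+w$ with $f\in V^\perp$, $w\in R^{S^c}$ and $\|f\|,\|w\|\le\Lambda\|v\|$. Let $x$ be uniform on $[0,\varepsilon]^{S^c}$, and suppose that $p-x$ always lies in $Q$. Then, for $0<\eta\le1/(8K\Lambda)$,*

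$$\mathrm E\,\omega(p-x,\eta)\le C'\big(\eta^2/\varepsilon+\varepsilon\eta\big),\tag{11}$$

*where $C'$ depends only on $K$, $B$ and $\Lambda$.*

*Proof* Put $q=p-x$ and $h=2K\Lambda\eta$. We bound the terms of (5) at $q$ for $\|v\|\le\eta$.

If $f\ne0$, let $f'=f/(4\|f\|)$. We have $\Delta(p,f')=0$, and $\Delta(\cdot,f')$ is $4\lambda$-Lipschitz on $Q$. By convexity,

$$\Delta(q,2f)\le8\|f\|\,\Delta(q,f')\le32\lambda\Lambda\sqrt K\,\varepsilon\eta.$$

For $i\notin S$, fix the other coordinates of $x$ and regard $H(p-x)$ as a function $\chi(s)$ of $s=x_i$. Put $g(s)=\chi(s)-\chi(s-h)$, so that $|g|\le\lambda h$. Then

$$\int_0^\varepsilon\Delta(q,he_i)\,ds=\int_0^\varepsilon\big(g(s)-g(s+h)\big)ds=\int_0^hg-\int_\varepsilon^{\varepsilon+h}g\le2\lambda h^2.$$

Hence $\mathrm E\,\Delta(q,he_i)\le2\lambda h^2/\varepsilon$. The terms $\Delta(q,he_i)$ do not depend on $v$, so (11) follows. □

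The term $\varepsilon\eta$ is harmless after the first round. In the first round it would prevent us from reaching the critical exponent, so that round needs a finer argument.

### 3.4 *The First Round*

For a positive vector $p$, define

$$F(p)=\{v:\Delta(p,sv)=0\text{ for some }s>0\},\qquad N(p)=F(p)^\perp.$$

By convexity, $F(p)$ is a subspace, and $\Delta(p,\cdot)$ vanishes on a neighbourhood of $0$ in $F(p)$. For $p\in Q$, every $V\in\mathcal V(p)$ contains $N(p)$.

We call the machine *$S$-regular at $p$* if $N(p)\cap R^S=\{0\}$, or equivalently $F(p)+R^{S^c}=R^K$. If it is $S$-regular at $p$ and

$$\Delta(p,he_i)=O(h^2)\quad\text{as }h\to0,\text{ for all }i\notin S,\tag{12}$$

then (5) gives $\omega(p,\eta)=O(\eta^2)$. A concave function of one variable has a second-order expansion almost everywhere. So, when the coordinates in $S$ are fixed, (12) holds for almost all values of the other coordinates.

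We first show that regularity survives a small change of the tied coordinates, outside a set of small measure. The lemma is related to the results of Caravenna and Daneri [7] on the faces of a convex function. We write $|\cdot|$ for Lebesgue measure and use the following consequence of the superadditivity of the Monge–Ampère measure [8, Chapter 2]. If $\varphi,\chi$ are finite convex functions on $R^n$, $c>0$ and $\Gamma$ is compact, then

$$|\partial(c\varphi+\chi)(\Gamma)|\ge c^n\,|\partial\varphi(\Gamma)|.\tag{13}$$

**LEMMA 3.4** *Let $S\ne\emptyset$, and write $p=(w,z)$, where $z$ lists the coordinates in $S$. Let $E(z)$ be the set of positive $w$ such that a given machine is $S$-regular at $(w,z)$, and let $z_0=(1,\dots,1)$. Then*

$$\big|(E(z_0)\setminus E(z))\cap[3/4,1]^{S^c}\big|\to0\quad\text{as }z\to z_0.$$

*When $S=\mathcal Y$, the single possible $w$ is given measure one.*

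*Proof* If $S=\mathcal Y$, regularity means that $H$ is affine near $p$, which is an open condition. Assume that $S^c$ has $n\ge1$ elements.

For $0<\delta\le1/4$, let $G$ be the set of $w\in[3/4,1]^{S^c}$ with the following property. For each $j\in S$, there is a vector $v$ whose $S$-part is $\delta e_j$, with $\|v\|\le1/4$ and $\Delta((w,z_0),v)=0$. These sets are compact, and they increase to $E(z_0)\cap[3/4,1]^{S^c}$ as $\delta\downarrow0$. The same description shows that the $S$-regular points form a countable union of compact sets. It suffices to fix $\delta$ and prove $|G\setminus E(z)|\to0$.

Let $z_1,\dots,z_k$ be the points $z_0\pm\delta e_j$, $j\in S$, and let $D=[1/2,2]^{S^c}$. Define

$$\varphi_a(\xi)=\max_{w\in D}\{\xi\cdot w+H(w,z_a)\},\qquad a=0,\dots,k.$$

Each $\varphi_a$ is finite and convex, and $\partial\varphi_a(\xi)$ is the set of maximizers. Let $\Gamma$ be the set of $\xi$ for which $\partial\varphi_0(\xi)$ meets $G$. It is compact, because $G$ is a compact subset of the interior of $D$ and $H$ is Lipschitz. The set $G'=\partial\varphi_0(\Gamma)$ is compact and contains $G$.

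Take $\xi\in\Gamma$ and $\bar w\in\partial\varphi_0(\xi)\cap G$. The supergradient $-\xi$ of $H(\cdot,z_0)$ at $\bar w$ extends to a supergradient of $H$. So there is an affine function $\ell\ge H$, with gradient $-\xi$ in $w$, that equals $H$ at $(\bar w,z_0)$. If $\Delta((\bar w,z_0),v)=0$, then $\ell=H$ also at $(\bar w,z_0)\pm v$. By the definition of $G$, $\ell$ therefore touches $H$ on every slice $D\times\{z_a\}$. It follows that

$$\partial\varphi_a(\xi)=\{w\in D:H(w,z_a)=\ell(w,z_a)\},\qquad a=0,\dots,k.\tag{14}$$

Fix $s\in(0,1)$. Every $z$ sufficiently close to $z_0$ is a convex combination $\sum_a\mu_az_a$ with $\mu_0=1-s$ and all $\mu_a>0$. Put $\varphi=\sum_a\mu_a\varphi_a$. If $\xi\in\Gamma$ and $w\in\partial\varphi(\xi)$, then $w=\sum_a\mu_aw_a$ with $w_a\in\partial\varphi_a(\xi)$. By (14) and concavity, $H=\ell$ on the convex hull of the points $(w_a,z_a)$. The point $(w,z)$ lies in the relative interior of this hull, so $F(w,z)$ contains all vectors $(w_a-w_0,z_a-z_0)$. Hence $w\in E(z)$.

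Moreover, $w$ lies in the closed neighbourhood $G'_s$ of $G'$ of radius $s\operatorname{diam}D$. Thus $\partial\varphi(\Gamma)\subset E(z)\cap G'_s$, and (13) yields

$$|G\setminus E(z)|\le|G'_s|-|\partial\varphi(\Gamma)|\le|G'_s|-(1-s)^n|G'|.$$

Since $G'$ is compact, the right-hand side tends to zero with $s$. □

In what follows, let

$$A=1\ \text{ if }d=1,\qquad A=2d\,(3+2\ln K)^{d-1}\ \text{ if }d\ge2.\tag{15}$$

Note that $A\ge d(d+1)/2$.

**LEMMA 3.5** *For any $m$ machines of dimension $d$, there are a nonempty set $S\subset\mathcal Y$ with $\tau(K,|S|)\le Am$ and a point $p\in[3/4,1]^K$ with $p_j=1$ for $j\in S$, such that $\omega(p,\eta)=O(\eta^2)$ as $\eta\to0$ for every machine.*

*Proof* It suffices to make every machine $S$-regular at a point where (12) holds.

We first consider $d=1$. Apply Lemma 2.2 to the space $N(\mathbf 1)$ of each machine, and let $S$ be a largest independent set in the union of the graphs. Turán's theorem gives $\tau(K,|S|)\le m$.

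If $N(\mathbf 1)=\{0\}$, then $H$ is affine near $\mathbf 1$. Otherwise $\mathcal V(\mathbf 1)=\{N(\mathbf 1)\}$. In that case, by Lemma 2.1 and compactness, all members of $\mathcal V(p)$ are close to $N(\mathbf 1)$ when $p$ is close to $\mathbf 1$, so they meet $R^S$ only in $0$. In both cases the machine is $S$-regular at every $p\in Q$ near $\mathbf 1$. Choose such a $p$ with $p_j=1$ on $S$ at which (12) holds for all machines.

Now let $d\ge2$. We remove classes from the tie one at a time.

*Step 1. A rank function.* For each machine, let $\kappa(p,S)$ be the minimum, over $V\in\mathcal V(p)$, of the dimension of the projection of $V$ onto $R^{S^c}$. It takes values in $\{0,\dots,d\}$ and does not decrease when $S$ shrinks. By Lemma 2.1, it is lower semicontinuous in $p$.

Suppose that the machine is not $S$-regular at $p$, and take $0\ne b\in N(p)\cap R^S$. Since $b$ belongs to every $V\in\mathcal V(p)$,

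$$\kappa(p,S\setminus\{i\})\ge\kappa(p,S)+1\quad\text{whenever }b_i\ne0.\tag{16}$$

There are at least two such indices $i$, because $b\perp p$.

*Step 2. A tree of points.* Given $a_1,\dots,a_{K-1}\in(0,1/4)$ and a sequence $\sigma=(i_1,\dots,i_k)$ of $k\le K-1$ distinct classes, put

$$p^\sigma=\mathbf 1-\sum_{l=1}^ka_le_{i_l},\qquad S^\sigma=\mathcal Y\setminus\{i_1,\dots,i_k\}.$$

Write $\sigma i$ for $\sigma$ followed by $i$. We claim that the numbers $a_l$ can be chosen so that the following hold for all machines and all such sequences:

(a) If the machine is $S^\sigma$-regular at $p^\sigma$, then it is $S^\sigma$-regular at $p^{\sigma i}$.

(b) $\kappa(p^{\sigma i},S^{\sigma i})\ge\kappa(p^\sigma,S^{\sigma i})$.

(c) Condition (12) holds for $p^\sigma$ and $S^\sigma$.

Suppose that a set of $(a_1,\dots,a_k)$ of positive measure satisfies all conditions involving only sequences of length at most $k$. This is trivial for $k=0$. As $a_{k+1}\downarrow0$, the measure of the part of this set on which a new instance of (a) fails tends to zero, by Lemma 3.4. The same holds for (b), by lower semicontinuity and dominated convergence. There are finitely many instances, and (c) excludes only a null set of $(a_1,\dots,a_{k+1})$. Fubini's theorem gives a suitable set of positive measure at level $k+1$, which proves the claim.

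Call a machine *regular at $\sigma$* if it is $S^\sigma$-regular at $p^\sigma$. By (a), a regular machine stays regular when $\sigma$ is extended. By (b), $\kappa(p^\sigma,S^\sigma)$ never decreases. By (16) and (b), an irregular machine has $\kappa\le d-1$, and we can mark two classes of $S^\sigma$ such that removing either one increases its $\kappa$. In particular, any one machine can be made regular by at most $d$ removals, which leave the tied set nonempty.

*Step 3. Random removals.* Fix $2\le n\le K$, and remove uniformly random classes until $n$ remain. Consider one machine, and mark two arbitrary remaining classes whenever it is regular. When $s$ classes remain, a marked class is removed with probability $2/s$, whatever happened before. These events are therefore independent.

If the machine is irregular at the end, it was irregular throughout, and at most $d-1$ of the events occurred. The probability of this is at most

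$$\prod_{s=n+1}^K\Big(1-\frac2s\Big)\sum_{k=0}^{d-1}\frac1{k!}\Big(\sum_{s=n+1}^K\frac2{s-2}\Big)^k\le\frac{n(n-1)}{K(K-1)}(3+2\ln K)^{d-1}\le\frac{An^2}{2dK^2}.$$

So some outcome has at most $Amn^2/(2dK^2)$ irregular machines. Make them regular one after another.

Let $s_*\ge1$ be the largest value of $|S^\sigma|$ among sequences at which all machines are regular. We have shown that

$$n-s_*\le\frac{Amn^2}{2K^2},\qquad2\le n\le K.$$

If $2s_*\le K$, the choice $n=2s_*$ gives $K^2/(2s_*)\le Am$. Otherwise, the choice $n=K$ gives $K-s_*\le Am$. In both cases (7) yields $\tau(K,s_*)\le Am$. Together with (c), this proves the lemma. □

### 3.5 *The Critical Exponent*

We can now prove the main result. The scales in the proof obey a square-root recursion of the kind familiar from batched bandit problems [17].

**THEOREM 3.6** *Let $A$ be given by (15). The following statements hold:*

*(i) If $\theta>1-2^{-r}$, then $M(K,d,r,\theta)\ge T_r(K)/A$.*

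*(ii) If $\theta>1-\frac232^{-r}$, then $M(K,d,r,\theta)\ge2T_r(K)/(d(d+1))$.*

*Proof* Consider a scheme with exponent $\theta$. Put $c=1$ and $W=A$ in case (i). Put $c=2/3$ and $W=d(d+1)/2$ in case (ii). Let $\rho<1$ tend to zero along a sequence, which we will thin finitely many times. The constants in $O(\cdot)$ do not depend on $\rho$. Define

$$\varepsilon_t=\rho^{\,1-c2^{-t}},\qquad\eta_t=r\sqrt K\,\varepsilon_t,\qquad t=0,\dots,r.$$

For $t\ge2$ in case (i), and for $t\ge1$ in case (ii), we have

$$\varepsilon_{t-1}\to0,\qquad\varepsilon_t^2/\varepsilon_{t-1}=\rho,\qquad\varepsilon_{t-1}\varepsilon_t=\rho^{\,2-3c2^{-t}}\le\rho.\tag{17}$$

Start from $S_0=\mathcal Y$ and $p^0=\mathbf 1$. For $t=1,\dots,r$, we construct a nonempty set $S_t\subset S_{t-1}$ independent of $\rho$, a point $p^t$, and the outputs of round $t$, with the following properties:

(P1) $\tau(|S_{t-1}|,|S_t|)\le Wm_t$.

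(P2) $p^t\in Q$, $p^t_j=1$ for $j\in S_t$, and $p^t$ converges to a point of $[3/4,1]^K$. If $t\ge2$, then $\|p^t-p^{t-1}\|\le\sqrt K\varepsilon_{t-1}$.

(P3) Every machine of round $t$ satisfies $\omega(p^t,\eta_t)=O(\rho)$, and its output has regret at most $\rho$ at $p^t$.

The losses of round $t$ are determined by the outputs already chosen. Once $p^t$ is found, outputs with regret at most $\rho$ exist by (2). So only $S_t$ and $p^t$ need to be constructed. For $t=1$ in case (i), the losses do not depend on $\rho$, and Lemma 3.5 supplies $S_1$ and $p^1$.

In all other cases, choose $V\in\mathcal V(p^{t-1})$ for each machine of round $t$. Pass to a subsequence along which each $V$ converges to a limit $\bar V$. The limits are orthogonal to the positive vector $\lim p^{t-1}$, so Lemma 2.2 applies to them. Restrict the union of their graphs to $S_{t-1}$, and let $S_t$ be a largest independent set. Turán's theorem gives (P1).

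Since $\bar V\cap R^{S_t}=\{0\}$, we have $\bar V^\perp+R^{S_t^c}=R^K$. Consider the linear map that sends $(v_1,v_2)$ to the sum of the projection of $v_1$ onto $V^\perp$ and the projection of $v_2$ onto $R^{S_t^c}$. It converges to a surjective map, so it has uniformly bounded right inverses for small $\rho$. Thus Lemma 3.3 applies at $p^{t-1}$ with $S=S_t$, $\varepsilon=\varepsilon_{t-1}$, $\eta=\eta_t$ and a fixed $\Lambda$.

Sum (11) over the machines of the round and use (17). We obtain one $x\in[0,\varepsilon_{t-1}]^{S_t^c}$ with $\omega(p^{t-1}-x,\eta_t)=O(\rho)$ for all of them. Setting $p^t=p^{t-1}-x$ completes the construction.

Let $\mathbf u$ be the list of all outputs, and suppose that $|S_r|\ge2$. Choose $j\in S_r$ with $j\ne\psi(\mathbf u)$, and put $q=p^r+\varepsilon_re_j$. Then

$$\max_yq_y-q_{\psi(\mathbf u)}\ge\varepsilon_r.$$

On the other hand, (P2) gives $\|q-p^t\|\le\sqrt K(\varepsilon_t+\dots+\varepsilon_r)\le\eta_t$ for $1\le t\le r$. By (4) and (P3), $\operatorname{Reg}(\mathbf u,q)=O(\rho)$. Hence (6) implies $\rho^{\,1-c2^{-r}}=O(\rho^\theta)$, which is impossible because $\theta>1-c2^{-r}$.

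Therefore $|S_r|=1$. Summing (P1) and using (8), we obtain $T_r(K)\le Wm$. □

Combining Theorems 3.1, 3.2 and 3.6 with (9) gives the results announced in the introduction.

**COROLLARY 3.7** *Fix $r$, and let $\gamma=1+1/(2^r-1)$.*

*(i) For every $K$ and every $\theta\in(1-2^{-r},1]$, we have $M(K,1,r,\theta)=T_r(K)$.*

*(ii) For every fixed $d$,*

$$\lim_{K\to\infty}\frac{\ln M(K,d,r,\theta)}{\ln K}=\begin{cases}1,&0<\theta<1-2^{-r},\\ \gamma,&1-2^{-r}<\theta\le1.\end{cases}$$

*(iii) For $\theta\in(1-\frac232^{-r},1]$ and all $1\le d\le K-1$,*

$$\frac18\Big(\frac Kd+\frac{K^\gamma}{d^2}\Big)\le M(K,d,r,\theta)\le132\,r\Big(\frac Kd+\frac{K^\gamma}{d^2}\Big).$$

## 4 EXAMPLES

### 4.1 *From One-against-One to All-Together*

For $r=d=1$, Corollary 3.7 says that every exponent above $1/2$ requires $K(K-1)/2$ machines. This applies to all output codes trained with convex losses, under any decoding of the real-valued outputs. In particular, for $K\ge4$, no choice of convex losses gives 1-a-a an exponent above $1/2$. Table 1 shows the size of the jump.

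Table 1. The least number of real-valued machines.

| $K$ | $r=1$, $\theta\le1/2$ | $r=1$, $\theta>1/2$ | $r=2$, $\theta<3/4$ | $r=2$, $\theta>3/4$ |
|---|---|---|---|---|
| 100 | 99 | 4950 | at most 198 | 381 |
| 1000 | 999 | 499500 | at most 1998 | 8919 |

Exact values are also available for vector-valued machines. Fix $d$. By Wilson's theorem [22], if $K$ is sufficiently large, $d\mid K-1$ and $d(d+1)\mid K(K-1)$, then there is a family of blocks of size $d+1$ that covers each pair of classes exactly once. Whenever such a family exists, Theorems 3.2(iii) and 3.6(ii) give

$$M(K,d,1,\theta)=\frac{K(K-1)}{d(d+1)},\qquad2/3<\theta\le1.$$

The case $d=1$ is the 1-a-1 scheme, and the case $d=K-1$ is the all-together machine of [14].

### 4.2 *The Connection to K-SVCR*

For fixed $C_1,C_2>0$ and $0<\delta<1$, the K-SVCR machine for the pair $(j,k)$ has the loss

$$L(u,y)=\begin{cases}C_1(1-u)_+,&y=j,\\ C_1(1+u)_+,&y=k,\\ C_2(|u|-\delta)_+,&\text{otherwise.}\end{cases}$$

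Its ternary output is $0$ when $|u|<\delta$. A ν-K-SVCR solution with positive margin is a rescaled K-SVCR solution with data-dependent parameters [23, Theorem 3.3]. The following statement concerns fixed parameters.

**THEOREM 4.1** *Let $K\ge3$. The following statements hold:*

*(i) A reconstruction rule based on the signs of the real-valued outputs gives K-SVCR exponent $1$. No one-round scheme with fewer real-valued machines has an exponent above $1/2$.*

*(ii) No reconstruction rule based only on the ternary outputs gives K-SVCR a positive exponent.*

*Proof* (i) On $[-\delta,\delta]$, the expected loss is affine with slope $C_1(p_k-p_j)$. Declare $j$ the winner if $u\ge0$, and $k$ otherwise. If the winner is the less probable class, convexity gives $\operatorname{reg}(u,p)\ge C_1\delta|p_j-p_k|$. This is (10) up to a constant factor, so the selection rule in the proof of Theorem 3.2 has exponent $1$. The second assertion is Corollary 3.7(i).

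(ii) Let $y_0$ be the class predicted when all ternary outputs are $0$. Choose a probability vector $p$ close to the uniform one such that $y_0$ is not a most probable class and $C_1|p_j-p_k|\le C_2(1-p_j-p_k)$ for all pairs. Each expected loss has nonnegative right derivative at $\delta$ and nonpositive left derivative at $-\delta$. Its minimum is therefore approached from within $(-\delta,\delta)$. Thus $\operatorname{Reg}(\mathbf u,p)$ can be arbitrarily small while $y_0$ is predicted, which contradicts (6). □

## 5 CONCLUSION

We have shown that $1-2^{-r}$ is the critical regret exponent for $r$-round decomposition with convex machines of any fixed dimension. Below it, a linear number of machines suffices. Above it, real-valued convex machines save nothing over pairwise SVMs, and vector-valued machines of fixed dimension save at most a polylogarithmic factor.

Two points remain open. We have not determined $M$ at $\theta=1-2^{-r}$ for $r\ge2$, and we do not know whether the logarithmic factor in (15) is needed for $d\ge2$. The results concern worst-case regret bounds. Their consequences for the sample complexity of particular kernel classes are a subject for further research.
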